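# Limits of Context-Aware Model Predictive Control When the Context Reacts to the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware model predictive control (MPC) uses a large language model (LLM) and an affine last layer to turn operator messages and logs into disturbance forecasts. Wu, Ai, Bartels and Li tune this layer with $O(\sqrt{T\log T})$ regret when the context is unaffected by the controller. We determine what can be guaranteed when the logits are instead an adversarial, time-varying Lipschitz function of the current state. Consider a known, unconstrained battery with quadratic cost and bounded disturbances, and any positive context sensitivity small enough that the closed loop contracts, at a rate $\lambda<1$. Over last layers of arbitrary dimension, the minimax regret is

$$T\exp\Big(-(1+o(1))\sqrt{2\ln(1/\lambda)\ln T}\Big).$$

This is sublinear but exceeds $T^{1-c}$ for every $c>0$. If the controller may read the current context at $q$ hypothetical states per step, with $2\le q\le e^{\sqrt{\ln T}}$, the minimax regret is $Tq^{-2}\exp(-\sqrt{8\ln(1/\lambda)\ln T})$ up to polylogarithmic factors. The lower bounds cover all randomized causal controllers and use $O(\sqrt{\log T})$ logit levels. Ten levels already force regret $\Omega(T^{3/5})$ for fixed $q$. The upper bounds extend to multi-dimensional plants, but the algorithms are not computationally efficient.

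## I. Introduction

Energy management in a microgrid depends on short-term forecasts of generation minus load. MPC converts these forecasts into battery and grid decisions, and much of the evidence for them is text, such as announced jobs, maintenance notes and logs. InstructMPC [1], [2] passes this text through an LLM, maps the logits to forecasts with an affine last layer, and tunes that layer by delayed gradient descent. For linear-quadratic plants, its regret against the best fixed last layer is $O(\sqrt{T\log T})$.

The architecture in [1] puts the operator inside the feedback loop, but the analysis evaluates every last layer on the same logit sequence. This is appropriate only when the text ignores what the controller does. An operator who sees a low battery may write different messages, and logs may record the state of charge. Another last layer would then have produced other states and other text, which the controller never reads.

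We ask how far the guarantee extends to such *reactive contexts*. We keep the known plant, the exogenous disturbances and the affine layer. The reaction may be arbitrarily weak, and every closed loop forgets its past exponentially fast. Even so, no algorithm guarantees regret $O(T^{1-c})$ uniformly in the dimension of the last layer.

*a) Context-aware and online control:* The guarantees in [1]–[3] treat the context as exogenous. Foster and Simchowitz [4] obtain polylogarithmic regret against linear feedback policies. Xu [5] obtains $O(\sqrt{T\log N})$ regret against $N$ general policies, provided their counterfactual trajectories can be simulated and stay at bounded distance. A reactive context prevents this simulation.

*b) Learning with decision-dependent data:* Our benchmark is a policy regret [6], and the setting is related to performative prediction [7]. Known bounds include $\tilde O(T^{(d+1)/(d+2)})$ for stochastic performative problems of zooming dimension $d$ [8], and $\tilde O(N^{1/3}T^{2/3})$ for selecting among $N$ black-box controllers [9]. In the worst case, both become vacuous at about $\log T$ parameters. Feige, Koren and Tennenholtz [10] prove a nearly linear lower bound for stateful policies, but their policies need not forget their state.

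*c) Borrowed ideas:* Combination locks and hidden parities are standard sources of hardness; see [11], [12]. The $\log^2(1/\varepsilon)$ entropy of geometrically weighted sequences is classical [13]. Our algorithms use blocking [6] and the experts construction of [14]. They also use the gain from averaging two predictions, as in [15] and, with full information, in [5].

We make three contributions.

1. **A lower bound with counterfactual queries.** We build a parity lock inside a single contracting battery (Theorem IV.1).
2. **A stronger lower bound without queries.** We construct a context that refunds the quadratic cost of moving the battery, which halves the exponent (Theorem IV.2).
3. **Matching upper bounds.** We give dimension-free algorithms for contracting linear-quadratic loops (Theorem IV.3). For the single battery they attain both constants in the exponent.

## II. Preliminaries and Problem Formulation

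### A. Microgrid Energy Management Model

Let $[T]=\{0,\dots,T-1\}$. The plant and its cost are

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad J=\sum_{t\in[T]}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T,$$

with $x_t\in\mathbb R^n$, $x_0=0$ and $\|w_t\|\le W$. The pair $(A,B)$ is known and stabilizable, $B$ has full column rank, $Q,R\succ0$, and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. Define

$$\Sigma=R+B^\top PB,\quad K=\Sigma^{-1}B^\top PA,\quad F=A-BK,\quad \Gamma_i=-\Sigma^{-1}B^\top(F^\top)^iP.$$

Since $F^\top PF\prec P$, we can work in coordinates where $\rho:=\|F\|<1$.

The *single battery* of [1] is the case $n=1$, $A=B=1$. There $\rho=R/(R+P)$ and $\Gamma_i=-(1-\rho)\rho^i$.

### B. MPC and Its Cost

Write $u_t=-Kx_t+v_t$. Fix a prediction horizon $1\le k\le T/2$ and let $\mathcal T=\min\{t+k-1,T-1\}$. We use two known facts, which also underlie [1].

**Lemma 1** ([16, Theorem 3.2], [17, Lemma 13]). *MPC with terminal cost $P$ and forecasts $\hat w_{t:\mathcal T|t}$ applies $v_t=\sum_{i=0}^{\mathcal T-t}\Gamma_i\hat w_{t+i|t}$. If $J^\star$ is the offline optimal cost, then for any inputs*

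$$J-J^\star=\sum_{t\in[T]}\|v_t-y_t\|_\Sigma^2,\qquad y_t:=\sum_{i=0}^{T-1-t}\Gamma_iw_{t+i}.$$

### C. Reactive Contexts

An *instance* fixes in advance the disturbances $w_t$ and the maps $x\mapsto d_{\tau|t}(x)$. Here $d_{\tau|t}(x)$ is the logit vector for time $\tau$ that is issued at time $t$ if the state is then $x$. The forecast is $g_\theta(d_{\tau|t}(x))$, where the last layer is known and is of the type used in [1].

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is compact and convex, with diameter at most $D$. The map $g_\theta(d)$ is affine in $\theta$, with $\|g_\theta(d)\|\le W$ and $\|\nabla_\theta g_\theta(d)\|\le L$ on $\Theta$.

**Assumption 2.** For every $\theta\in\Theta$, each map $x\mapsto g_\theta(d_{\tau|t}(x))$ is $\beta$-Lipschitz, where $\beta>0$ and $\rho+\beta\sum_{i\ge0}\|B\Gamma_i\|<1$.

The action and closed-loop map of a fixed parameter are

$$\pi_t(x,\theta)=\sum_{i=0}^{\mathcal T-t}\Gamma_i\,g_\theta(d_{t+i|t}(x)),\qquad f_t(x,\theta)=Fx+B\pi_t(x,\theta)+w_t.$$

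Each $f_t(\cdot,\theta)$ contracts at rate $\lambda:=\rho+\beta\sum_{i<k}\|B\Gamma_i\|<1$. We write

$$\alpha=\ln(1/\lambda),\qquad \Phi=\sqrt{2\alpha\ln T}.$$

Both $\pi_t$ and $y_t$ are bounded by $V=W\sum_i\|\Gamma_i\|$. The ball $\mathcal X$ of radius $(\|B\|V+W)/(1-\rho)$ is invariant under all actions with $\|v_t\|\le V$.

**Definition 1.** Controllers are causal, may randomize, and observe the state, so they recover past disturbances. A *passive* controller reads the time-$t$ logits at its actual state $x_t$. A *$q$-query* controller reads them at $q$ adaptively chosen states. In both cases the time-$t$ logits can be read only during step $t$, before $u_t$ is chosen.

InstructMPC is passive, and every passive controller is a 1-query controller. The regret is

$$\mathrm{Reg}=\mathbb E J-\min_{\theta\in\Theta}J(\theta),$$

where $J(\theta)$ is the cost along the trajectory $x_{t+1}=f_t(x_t,\theta)$. When the maps $d_{\tau|t}$ are constant, this is the regret of [1].

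Throughout, $T$ is large. Unless stated otherwise, constants depend only on the plant and on $W,L,D,\beta$.

## III. Tuning the Last Layer under Reactive Contexts

Fix $\varepsilon\in(0,1/2)$, and set $m=\lceil\log_{1/\lambda}(1/\varepsilon)\rceil$ and $b=\lceil4m/\varepsilon\rceil$. Time is cut into blocks of $b$ steps. A time $t$ is *interior* if $[t-m,t+m]$ lies in its block.

Let $\ell_t(x,\theta)=\|\pi_t(x,\theta)-y_t\|_\Sigma^2$. Let $\tilde\ell_t$ be the same loss with the sum defining $y_t$ cut after $i=m$. The two losses differ by $O(\varepsilon)$. Both are bounded and $C_1$-Lipschitz in $x$, for a constant $C_1$.

### A. Scoring a Parameter from a Sketch

A *sketch* at an interior time $t$ is a list $\xi_m,\dots,\xi_0\in\mathcal X$, where $\xi_j$ stands for the state at time $t-j$. Its defect and score for $\theta$ are

$$\Delta=\sum_{j=0}^{m-1}\lambda^j\|\xi_j-f_{t-j-1}(\xi_{j+1},\theta)\|,\qquad S(\theta)=\max\{0,\tilde\ell_t(\xi_0,\theta)-C_1\Delta\}.$$

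By contraction, every trajectory of $\theta$ that lies in $\mathcal X$ at time $t-m$ satisfies

$$\|x_t-\xi_0\|\le\Delta+O(\varepsilon),\qquad\text{and hence}\qquad \ell_t(x_t,\theta)\le S(\theta)+2C_1\Delta+O(\varepsilon).\tag{1}$$

Old states therefore need only coarse accuracy. The number of sketches required does not depend on $p$.

### B. Exploration and Exploitation

Each routine below occupies one block and receives a distribution $\mu$ on $\Theta$. Ties are broken by a fixed rule.

**Passive routines.** To exploit, draw $\theta\sim\mu$ and run MPC with it.

To explore, draw a uniform interior time $t$, called the *seed*. Run a fixed default parameter until time $t-m$, and let $\xi_m$ be the state reached. For $j<m$, let $G_j$ be a smallest $\varepsilon\lambda^{-j}$-net of the action ball of radius $V$. Draw independent uniform points $a_j\in G_j$. At time $t-j-1$, in state $x$, apply the point of the convex set $\pi_{t-j-1}(x,\Theta)$ nearest to $a_j$. Finish the block with the default parameter.

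The sketch of $\theta$ is the state sequence that would result if each $a_j$ were the net point nearest to $\pi_{t-j-1}(\xi_{j+1},\theta)$. We say that $\theta$ is *hit* if exactly these points were drawn.

**Query routines ($q\ge2$).** Let $x^\theta_s$ and $v^\theta_s$ be the states and actions of $\theta$ when started from $0$ at the beginning of the block. One query per step suffices to simulate them. To exploit, draw $\theta,\theta'\sim\mu$ independently and apply $(v^\theta_s+v^{\theta'}_s)/2$.

To explore, apply $v_s=0$. The seed consists of a uniform interior time $t$ and a parameter $\theta'\sim\mu$, which is simulated. Let

$$\delta_j=\min\{(1-\lambda)/2,\ \sqrt\varepsilon\,\lambda^{-j}\}.$$

Choose a set $G_j$ of $O(m\delta_j^{-n})$ points such that every $z\in\mathcal X-\mathcal X$ is within $\delta_j(\|z\|+\sqrt\varepsilon)$ of $G_j$. A union over $0\le i\le O(m)$ of $\delta_j2^{i-1}\sqrt\varepsilon$-nets of the balls of radius $2^i\sqrt\varepsilon$ has this property.

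At time $t-j$, for $j<m$, draw a uniform subset of $G_j$ of size $\min\{q-1,|G_j|\}$. Query the projection $\Pi_{\mathcal X}(x^{\theta'}_{t-j}+a)$ for each $a$ in the subset. The sketch of $\theta$ is

$$\xi_m=x^{\theta'}_{t-m},\qquad \xi_j=\Pi_{\mathcal X}(x^{\theta'}_{t-j}+a_j),$$

where $a_j\in G_j$ is nearest to $f_{t-j-1}(\xi_{j+1},\theta)-x^{\theta'}_{t-j}$. We say that $\theta$ is hit if every $a_j$ was drawn.

In both cases, given the past and the seed, each $\theta$ is hit with the same probability $1/N$, where

$$N=\prod_{j<m}|G_j|\ \ \text{(passive)},\qquad N=\prod_{j<m}\max\Big\{1,\frac{|G_j|}{q-1}\Big\}\ \ \text{(query)}.\tag{2}$$

By following a sketch forward from $\xi_m$, the controller can tell whether $\theta$ was hit. If it was, $S(\theta)$ is computable at the end of the block.

### C. The Algorithm

Let $M_t(x)=\nabla_\theta\pi_t(x,\theta)$, whose norm is at most $L_1=L\sum_i\|\Gamma_i\|$. A *script* lists at most $(DL_1/\varepsilon)^2$ distinct blocks. For each of them it gives a lag $j\le m$ and a signed coordinate vector $e$ of the action space.

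All scripts start from the same parameter. If a listed block explores and the script's current parameter $\theta$ is hit, the script updates

$$\theta\leftarrow\Pi_\Theta\big(\theta+\varepsilon L_1^{-2}M_{t-j}(\xi_j)^\top e\big).\tag{3}$$

The logarithm of the number of scripts is $O(\varepsilon^{-2}\ln T)$.

**Algorithm 1.** Give all scripts equal weight. In each block:

1. Let $\mu$ be the weighted distribution of the scripts' current parameters.
2. Explore with probability $\varepsilon$, and otherwise exploit.
3. Charge a script $\hat S=(N/\varepsilon)S(\theta)$ if the block explored and its parameter $\theta$ was hit. Otherwise charge $\hat S=0$.
4. Multiply each weight by $\exp(-\varepsilon^2\hat S/N)$, and carry out the updates (3).

## IV. Theoretical Guarantees

*a) Lower bounds:* The next two theorems concern the single battery with any $0<\beta<1-\rho$. The logits are probability vectors over $p$ levels, and $g_\theta(d)=\theta^\top d$. The instances satisfy Assumptions 1 and 2 with $L=1$ and $D=4W$.

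**Theorem IV.1.** *In this setting, the following hold.*

*(a) Let $1\le q\le e^{\sqrt{\ln T}}$. Every $q$-query controller has, on some instance with $p=O(\sqrt{\ln T})$,*

$$\mathrm{Reg}=\Omega\big(Tq^{-2}e^{-2\Phi}/\ln^2T\big).$$

*(b) Fix $q\ge1$ and $p\ge8$. Every $q$-query controller has $\mathrm{Reg}=\Omega(T^{1-2/(p-5)})$ on some instance, with a constant that also depends on $p$ and $q$.*

**Theorem IV.2.** *In the same setting, fix $c>0$. For all large $T$, every passive controller has $\mathrm{Reg}\ge Te^{-(1+c)\Phi}$ on some instance with $p=O(\sqrt{\ln T})$.*

The proofs are in Section V and Appendix B. These theorems do not contradict [1], whose logits are exogenous. They show that, once the context reacts, no choice of loss function, learning rate or update rule recovers its rate.

*b) Upper bounds:* Algorithm 1 matches both exponents.

**Theorem IV.3.** *For any plant in Section II, under Assumptions 1 and 2, Algorithm 1 with a suitable $\varepsilon$ satisfies the following bounds uniformly in $p$.*

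*(a) With the passive routines, $\mathrm{Reg}=O\big(Te^{-\Phi/\sqrt n}\sqrt{\ln T}\big)$.*

*(b) With the query routines and $2\le q\le e^{\sqrt{\ln T}}$, $\mathrm{Reg}\le Tq^{-2/n}e^{-2\Phi/\sqrt n}(\ln T)^{O(1)}$.*

*Proof.* Appendix A shows that

$$\mathrm{Reg}=O\big(\varepsilon'T+Nm\varepsilon^{-5}\ln T\big),\tag{4}$$

where $\varepsilon'=m\varepsilon$ in case (a) and $\varepsilon'=m^3\varepsilon$ in case (b). The first term dominates when $Nm\varepsilon^{-6}\ln T\le T$. Write $h=\ln(1/\varepsilon)$.

In case (a), $|G_j|\le(1+2V\lambda^j/\varepsilon)^n$, so (2) gives

$$\ln N\le n\sum_{j<m}(h-\alpha j)+O(m)\le \frac{nh^2}{2\alpha}+O(h).$$

The condition holds for $h=\Phi/\sqrt n-C$ with a large constant $C$.

In case (b), $\ln|G_j|\le n(h/2-\alpha j)_+ +O(\ln m)$. With $h'=h/2-(\ln q)/n$, this gives

$$\ln N\le n\sum_{j<m}(h'-\alpha j)_+ +O(m\ln m)\le\frac{nh'^2}{2\alpha}+O(m\ln m).$$

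The condition holds for $h'=\Phi/\sqrt n-C\ln\ln T$. In both cases $m=O(\sqrt{\ln T})$, and substitution in (4) finishes the proof. ∎

**Corollary IV.1.** *Consider the single battery with $0<\beta<1-\rho$, $L\ge1$ and $D\ge4W$. In the worst case over last layers of any dimension, under Assumptions 1 and 2, the minimax regret is*

- *$Te^{-(1+o(1))\Phi}$ for passive controllers;*
- *$Tq^{-2}e^{-2\Phi}$, up to polylogarithmic factors, for $q$-query controllers with $2\le q\le e^{\sqrt{\ln T}}$.*

Two hypothetical readings per step thus square the optimal average regret, to leading order in the exponent. They do not restore a rate of the form $T^{1-c}$.

## V. Hard Instances

From now on the plant is the single battery. Put $\kappa=\beta(1-\rho^k)=\lambda-\rho$ and $V_0=(1-\rho)W/2$. By Lemma 1, the difference between two costs is $\Sigma$ times the difference between their values of

$$X=\sum_t(v_t^2-2v_ty_t).$$

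Both instances are random. A bound on their average regret implies the same bound for some realization. Their blocks fill the first half of the horizon, and all later steps are idle. An *idle* step has $w_t=0$ and, in the notation of the next lemma, $h_t=0$ and no offset.

**Lemma 2.** *For $t<T/2$, let $x^0_t\in\mathbb R$, let $h_t:\mathbb R\to[-V_0,V_0]$ be $\kappa$-Lipschitz, and let $j(t)\in\{0,\dots,p-2\}$. There are probability-vector logits and a last layer satisfying Assumptions 1 and 2 with the following properties.*

1. *A reading at $x$ depends only on $j(t)$ and $h_t(x-x^0_t)$.*
2. *For every offset vector $o\in\mathbb R^{p-2}$ with $\|o\|\le V_0$, some $\theta\in\Theta$ has $\pi_t(x,\theta)=o_{j(t)}+h_t(x-x_t^0)$, where $o_0=0$.*

*Proof.* Name the last two coordinates $+$ and $-$, and put $e_0=(e_++e_-)/2$. Let

$$\Theta=\{\theta:\|\theta_{1:p-2}\|\le W,\ |\theta_\pm|\le W\}.$$

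With $\tilde h=h_t(x-x^0_t)/(2W(1-\rho^k))\in[-\frac14,\frac14]$, set

$$d_{\tau|t}(x)=\tfrac12e_{j(t)}+(\tfrac14+\tilde h)e_++(\tfrac14-\tilde h)e_-\qquad\text{for all }\tau.$$

Then $\theta^\top d$ is bounded by $W$ and is $\beta$-Lipschitz in $x$. Moreover $\pi_t=-(1-\rho^k)\theta^\top d$. Take $\theta_\pm=\mp W$ and $\theta_j=-2o_j/(1-\rho^k)$. ∎

**Lemma 3.** *Suppose each block has several tables of independent uniform signs and one further sign $\chi$. A key selects one position in each table, the same in every block. Under $\mathbb P_{\rm key}$, each $\chi$ is the product of its block's selected entries. Under $\mathbb P_0$, the signs $\chi$ are uniform and independent of everything else.*

*An observer with independent side randomness visits the blocks in order, reads entries adaptively, and is then told $\chi$. The total variation distance between its views under the two laws is at most the $\mathbb P_0$-probability that it reads all selected entries of some block.*

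*Proof.* Fix the side randomness and ignore repeated reads, so that a view is a string of signs. If the view leaves a selected entry unread in every block, its probability is $2^{-\text{length}}$ under both laws. ∎

### A. Instance 1: A Parity Lock in a Contracting Battery

**Construction.** The state carries two quantities. Its coarse position selects a cell, and its fine position adds up signs found in the visited cells. The correct sequence of cells predicts the next disturbance.

Fix $m\ge3$ and $N\ge1$. For a small constant $c_1$, define

$$\delta=\frac{c_1\lambda^m}{m^3N^2},\qquad \delta_j=\delta\lambda^{j-1},\qquad \omega_j=(4m+2/\kappa)\delta_j,\qquad N_j=\lceil N\lambda^{1-j}\rceil.$$

Then $N_j\omega_j\le r:=2N(4m+2/\kappa)\delta$. Let $x^0$ be the trajectory under $v\equiv0$ and put $z_t=x_t-x^0_t$, so that $z_{t+1}=\rho z_t+v_t$. A block has four parts.

1. At step $0$, $h=0$.
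2. At step $j\in\{1,\dots,m\}$, there are $N_j$ cells of width $\omega_j$, centred at $0,\omega_j,2\omega_j,\dots$. Each centre $c$ has an independent uniform sign $\sigma_j(c)$. On its cell, $h(z)$ equals $\kappa(z-c)+\sigma_j(c)\delta_{j+1}$ clipped to $\pm\kappa(\omega_j/2-|z-c|)$. Outside the cells, $h=0$.
3. At step $m+1$, $h(z)=\kappa\delta_{m+1}Z(z/\delta_{m+1})$, where $Z(u)=1-\operatorname{dist}(u,m+4\mathbb Z)$.
4. There follow $m_0=O(m)$ idle steps, with $(m+2)\rho^{m_0}\le1/2$.

On a cell, $h$ is the median of three $\kappa$-Lipschitz functions and vanishes at the endpoints. Hence every $h$ is $\kappa$-Lipschitz, and $|h|\le r$. Steps $0,\dots,m$ each have their own offset, so $p=m+3$.

Draw a key $(c_1,\dots,c_m)$ of cell centres uniformly, once for all blocks. The only nonzero disturbance in a block is $w=-\chi W$ at step $m+1$, where $\chi=\prod_j\sigma_j(c_j)$.

**Proof of Theorem IV.1.** *The comparator.* Put $c_0=c_{m+1}=0$, and let $\theta^\star$ have offset $c_{j+1}-\rho c_j$ at step $j$. Lemma 2 applies because $2r\sqrt{m+1}\le V_0$ when the constant in $\delta$ is small.

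Suppose $|z_0|\le\delta/2$ at the start of a block, and write $z_j=c_j+s_j$. The clipping is inactive whenever $|s_j|\le m\delta_j$. By induction,

$$|s_1|\le\frac{\delta_1}2,\qquad \frac{s_{j+1}}{\delta_{j+1}}=\frac{s_j}{\delta_j}+\sigma_j(c_j).$$

The function $Z$ is 1-Lipschitz and satisfies $Z(\sum_j\sigma_j(c_j))=\chi$. Therefore $\chi v_{m+1}\ge\kappa\delta_{m+1}/2$. Also $|z_{m+2}|\le(m+2)\delta$, so the idle steps restore $|z_0|\le\delta/2$.

Given the earlier blocks, the actions $v_0,\dots,v_m$ are affine in the selected signs, and so are uncorrelated with $\chi$. All actions are independent of later blocks and are bounded by $3r$. Each block therefore contributes at most

$$9(m+2)r^2-(1-\rho)W\kappa\delta\lambda^m\le-G,\qquad G=\Omega\Big(\frac{\lambda^{2m}}{m^3N^2}\Big),$$

to $\mathbb EX$. Here we used that the first term is $O(m^3N^2\delta^2)$, a small multiple of $\delta\lambda^m$. There are $\Omega(T/m)$ blocks.

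*The controller.* Since $|y_t|\le W$, clipping each $v_t$ to $[-W,W]$ in the formula for $X$ can only reduce it. The clipped sum lies in $[-W^2T,3W^2T]$. Its mean under $\mathbb P_0$ is nonnegative, because $y_t$ then has conditional mean zero.

Each query reads at most one table entry, and the view under $\mathbb P_0$ is independent of the key. Averaged over keys, the probability in Lemma 3 is at most

$$T\prod_{j=1}^m\frac q{N_j}\le P_{\rm hit}:=T(q/N)^m\lambda^{m(m-1)/2}.$$

The controller thus has $\mathbb EX\ge-4W^2TP_{\rm hit}$.

*Parameters.* If $P_{\rm hit}$ is at most a small constant times $\lambda^{2m}/(m^4N^2)$, then

$$\mathrm{Reg}=\Omega\big(T\lambda^{2m}/(m^4N^2)\big).$$

For (a), take $m=\lceil\sqrt{2\ln T/\alpha}\rceil+1$ and $N=Cq$. Then $P_{\rm hit}\le C^{-m}$, which suffices for large $C$ because $\ln q=O(m)$. For (b), take $m=p-3$ and $N=CT^{1/(m-2)}$. ∎

**Remark 1.** In this instance, the logits at any fixed state and time are independent of all present and future disturbances. The robustness theorem of [1] discards uncorrelated logits in an i.i.d. model. With a reactive context, logits that pass such a test can still be useful in closed loop.

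### B. Instance 2: Refunding the Cost of Movement

Moving a distance $r$ costs about $r^2$. Instance 1 can therefore use only the scales between its gain $G$ and $\sqrt G$. Against passive controllers, we remove this restriction by making the context more informative at some states, which acts as a reward.

The cost of a move depends on two consecutive states, so the reward must depend on the path. We pay it through further parities, whose reliability increases with the cost of the path. All allowed paths then have essentially equal value, and the lock can use every scale from $G$ up to nearly $1$. Appendix B gives the construction and proves Theorem IV.2.

## VI. Conclusion

The dimension-free $O(\sqrt{T\log T})$ guarantee for last-layer tuning depends on the context being exogenous. For a single battery with a weakly reactive context, we found the optimal constant in the exponent of the regret, with and without counterfactual queries.

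The results are asymptotic and worst-case. The hard contexts are adversarial, depend on $T$, and are only required to be Lipschitz. Our query model does not allow past prompts to be replayed. Efficient algorithms, matching lower bounds for general plants, and conditions on operators that restore fast rates remain open.

## References

[1] R. Wu, J. Ai, T. S. Bartels, and T. Li, "Context-aware model predictive control for microgrid energy management via LLMs," arXiv:2512.05876, 2025.

[2] R. Wu, J. Ai, and T. Li, "InstructMPC: A human-LLM-in-the-loop framework for context-aware control," arXiv:2504.05946, 2025.

[3] X. Yi and I. Lestas, "LiFT-MPC: Language-in-the-loop feedback tuning of cost previews for MPC," arXiv:2607.23832, 2026.

[4] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," *ICML*, 2020.

[5] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029, 2026.

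[6] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," *ICML*, 2012.

[7] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," *ICML*, 2020.

[8] M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner, "Regret minimization with performative feedback," *ICML*, 2022.

[9] Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma, "Online switching control with stability and regret guarantees," *L4DC*, 2023.

[10] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *FOCS*, 2014.

[11] O. Schlisselberg, T. Lancewicki, and Y. Mansour, "Online learning in MDPs with partially adversarial transitions and losses," arXiv:2602.09474, 2026.

[12] E. Mossel and S. Roch, "Learning nonsingular phylogenies and hidden Markov models," *STOC*, 2005.

[13] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

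[14] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," *COLT*, 2009.

[15] E. M. Saad and G. Blanchard, "Constant regret for sequence prediction with limited advice," *ALT*, 2023.

[16] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "The power of predictions in online control," *NeurIPS*, 2020.

[17] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "Competitive control with delayed imperfect information," *ACC*, 2022.

## Appendix A. Proof of Inequality (4)

For a block, let $\bar S$ be the mean of $S(\theta)$ given the past, where $\theta\sim\mu$ is independent of the exploration seed.

**Exploitation.** We show that an exploitation block has expected loss at most $b(\bar S+O(\varepsilon'))$. Its non-interior steps cost $O(m)=O(\varepsilon b)$.

In the passive case, projection onto $\pi(x,\Theta)$ does not increase the distance to $\pi(x,\theta)$. Hence $\Delta\le\|B\|m\varepsilon$, and (1) gives the claim.

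In the query case, define

$$\mathcal E=\sum_{s\in\text{block}}\|v^\theta_s-v^{\theta'}_s\|_\Sigma^2,\qquad r_t=\sqrt\varepsilon+\max_{0\le j\le m}\|x^\theta_{t-j}-x^{\theta'}_{t-j}\|.$$

The averaged actions incur the average of the two block losses minus $\mathcal E/4$.

We claim that $\|\xi_j-x^\theta_{t-j}\|\le r_t$ for all $j$. This holds for $j=m$. If it holds for $j+1$, then $f=f_{t-j-1}(\xi_{j+1},\theta)\in\mathcal X$ is within $\lambda r_t$ of $x^\theta_{t-j}$. Thus $\|f-x^{\theta'}_{t-j}\|+\sqrt\varepsilon\le2r_t$, and

$$\|\xi_j-f\|\le2\delta_jr_t\le(1-\lambda)r_t.$$

This proves the claim. It also shows that the defect at time $t$ satisfies $\Delta_t\le2m\sqrt\varepsilon\,r_t$.

The state difference is the output of the stable filter $(F,B)$ driven by the action difference. Its squared norms therefore sum to $O(\mathcal E)$. By the Cauchy–Schwarz inequality,

$$2C_1\sum_t\Delta_t\le O\big(m\varepsilon b+m\sqrt{\varepsilon bm\mathcal E}\big)\le\mathcal E/4+O(m^3\varepsilon b).$$

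Summing (1) and averaging over the independent pair $(\theta,\theta')$ gives the claim.

**Learning.** For nonnegative losses, exponential weights with rate $\eta$ and normalized weights $\mathsf w$ satisfies the standard inequality

$$\sum\langle\mathsf w,\hat S\rangle\le\min_{\rm scripts}\sum\hat S+\frac{\ln(\#\text{scripts})}\eta+\frac\eta2\sum\langle\mathsf w,\hat S^2\rangle,$$

where the sums run over blocks. Given the past, $\langle\mathsf w,\hat S\rangle$ has mean $\bar S$, and $\hat S^2$ has mean $O(N/\varepsilon)$. With $\eta=\varepsilon^2/N$, we obtain

$$\mathbb E\sum\bar S\le\mathbb E\min_{\rm scripts}\sum\hat S+O\big(N\varepsilon^{-4}\ln T+\varepsilon T/b\big).\tag{5}$$

Let $\theta^\star$ be the best parameter and $x^\star$ its trajectory. Call the sketch of $\theta$ *bad* if

$$e^\top\big(\pi_{t-j}(\xi_j,\theta^\star)-\pi_{t-j}(\xi_j,\theta)\big)>\varepsilon$$

for some lag $j$ and signed coordinate vector $e$.

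Consider the parameter sequence that applies (3), with such a pair $(j,e)$, whenever it is hit with a bad sketch. Each update reduces $\|\theta-\theta^\star\|^2$ by at least $\varepsilon^2/L_1^2$, so there are at most $(DL_1/\varepsilon)^2$ updates. On every sample path this sequence therefore coincides with that of some script. Its bad sketches contribute $O(N\varepsilon^{-3})$ to $\sum\hat S$.

A sketch that is not bad has defect at most $\Delta+O(\varepsilon)$ for $\theta^\star$. By (1), $\|\xi_0-x^\star_t\|\le\Delta+O(\varepsilon)$, and so

$$S(\theta)\le\ell_t(x_t^\star,\theta^\star)+O(\varepsilon).$$

The parameter used in each block is determined by the past. Hence the remaining charge in a block has conditional mean at most the interior average of $\ell_t(x^\star_t,\theta^\star)$, plus $O(\varepsilon)$.

Insert these bounds in (5) and multiply by $b$. Exploration blocks and non-interior steps account for $O(\varepsilon T)$ in expectation, and a final incomplete block for $O(b)$. The exploitation bound and Lemma 1 now give (4). ∎

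## Appendix B. Proof of Theorem IV.2

Fix an integer $\nu>5/c$. Constants may now depend on $\nu$, and symbols introduced here are local to this appendix. Put

$$H=\big\lceil\nu^{-1}\sqrt{2\ln T/\alpha}\,\big\rceil,\qquad m=\nu H,\qquad \eta=1/m,\qquad M=m^2,\qquad \lambda_1=\lambda-m^{-1/2},$$

$$\Lambda=\lambda_1^{-H},\qquad r=\Lambda^{-3},\qquad \tau_t=\Lambda^{-5}\lambda_1^t,\qquad N=\lfloor\Lambda/M^{\nu+2}\rfloor.$$

The number $\Lambda$ exceeds every fixed power of $m$. Both $\ln\Lambda$ and $\ln N$ equal $(1+o(1))\alpha H$.

A block has active steps $t=0,\dots,m$, followed by $6m$ idle steps. Blocks use independent randomness, apart from the key. *Window* $s\in\{1,\dots,\nu\}$ consists of the steps $(s-1)H\le t<sH$.

**Step 1: Informative context as a state reward.** Let $a=V_0/2$. At each active step, draw an independent uniform sign $\xi_t$ and standard Gaussian $\zeta_t$, and set $w_t=-a\xi_t/(1-\rho)$. Then $y_t$ is $a\xi_t$ plus a linear combination of later signs.

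The function $I(\gamma)=a^2\mathbb E\tanh^2(\gamma^2+\gamma\zeta)$ is continuously differentiable and nonconstant on $(0,\infty)$. Choose $\gamma_0>0$ with $I'(\gamma_0)\ne0$. For small $\varphi$, there is a Lipschitz function $\gamma(\varphi)$ near $\gamma_0$ with $I(\gamma(\varphi))=I(\gamma_0)+\varphi$. Define

$$Y_t(\varphi)=a\tanh\big(\gamma(\varphi)^2\xi_t+\gamma(\varphi)\zeta_t\big).$$

By Bayes' rule, $\mathbb E[a\xi_t\mid Y_t(\varphi)]=Y_t(\varphi)$. Also $\mathbb EY_t(\varphi)^2=I(\gamma_0)+\varphi$. Since $|u|\operatorname{sech}^2u\le1$, we have $|\partial_\gamma\tanh(\gamma^2\xi+\gamma\zeta)|\le\gamma+1/\gamma$. Thus $Y_t$ is Lipschitz with a deterministic constant.

Let $x^0_0=0$ and $x^0_{t+1}=\rho x^0_t+Y_t(0)+w_t$, with $Y_t=0$ at idle steps. Put $z_t=x_t-x^0_t$. For the reward functions $\varphi_t$ defined in Step 3, let

$$\psi_t(z)=Y_t(\varphi_t(z))-Y_t(0).$$

Suppose $v_t$ depends only on $Y_t(\varphi_t(z_t))$ and on data, including $\varphi_t(z_t)$, that are independent of the present and future $(\xi,\zeta)$. Completing the square gives

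$$\mathbb E[v_t^2-2v_ty_t]=\mathbb E\big[(z_{t+1}-\rho z_t-\psi_t(z_t))^2-\varphi_t(z_t)\big]-I(\gamma_0).\tag{6}$$

We may assume $\mathbb Ev_t^2<\infty$, since otherwise the average regret is infinite.

**Step 2: Words.** A *word* $\omega$ has the following digits at each level $i\in\{-\nu,\dots,\nu\}$:

- counters $(i,s)$ for $0\le s\le\nu$, with values in $\{0,\dots,m\}$ and unit $\Lambda^iM^s$;
- one address, with values in $[N]$ and unit $\Lambda^iM^{\nu+1}$.

We identify $\omega$ with the sum of its digit values times their units. The digits below any given digit contribute at most half of its unit. Suppose the highest digit in which two words differ has unit $U$ and differs by $d$. Their distance then lies between $(d-\frac12)U$ and $(d+\frac12)U$. In particular, zeroing any fixed set of digits is a 3-Lipschitz map.

Let $[\omega]_i$ be $\omega$ with all digits below the level-$i$ address zeroed, and put $[\omega]_{\nu+1}=0$. Let $\Omega_s$ be the set of words that vanish on all levels above $s$ and on all counters $(i,s')$ with $s'>s$. The words *allowed* at time $t$ are those in $\Omega_{\lceil t/H\rceil}$. They satisfy $\tau_t\omega\le r$.

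**Step 3: Prizes and positions.** For each window $s$ and level $-\nu\le i\le s$, an *audit* is a family of signs $\sigma_t^{s,i}([\omega]_i)$ for $(s-1)H\le t\le sH$. Its law is specified in Step 4. At time $sH$ it pays the prize

$$U_{s,i}\,\sigma^{s,i}_{sH}([\omega]_i)\,(-1)^{\text{counter }(i,s)},\qquad U_{s,i}=\eta\tau_{sH}\Lambda^i.$$

At time $m$ there is also a *lock prize* $U_*\chi(-1)^{\text{counter }(0,0)}$, where $U_*=\eta\tau_m$ and $\chi$ is a sign.

The *position* of an allowed word is $\Psi_t(\omega)=\tau_t\omega$, except just after a prize time. For $t=sH+1$ with $1\le s<\nu$, it is

$$\Psi_t(\omega)=\tau_t\omega+\psi_{t-1}(\tau_{t-1}\omega^-),$$

where $\omega^-$ is obtained by zeroing the digits not allowed in $\Omega_s$. Let $\mathcal S_t$ be the set of positions.

Let $p_t$ be the total prize at time $t$ as a function of position, with $p_t=0$ when no prize is due. A prize changes only when its counter or a higher digit changes. Hence $p_t$ is $C_2\eta$-Lipschitz and of size $O(r)$, whatever the signs are. Extend it to $\mathbb R$ with the same bounds, and set

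$$\varphi_t(z)=p_t(z)-(C_2+1)\eta\min\{1,\operatorname{dist}(z,\mathcal S_t)\}.\tag{7}$$

Then $\varphi_t$ and $\psi_t$ are $O(\eta)$ in size and in Lipschitz constant. On $\mathcal S_t$, the function $\psi_t$ is $O(r)$, and it vanishes unless $t$ is a prize time. The map $\Psi_t$ multiplies distances by $(1+O(\eta))\tau_t$.

**Step 4: The law of the signs.** The squared term in (6) for a move between allowed words is

$$c_t(\omega,\omega')=\big(\Psi_{t+1}(\omega')-\rho\Psi_t(\omega)-\psi_t(\Psi_t(\omega))\big)^2.$$

In window $s$, these functions are determined by $\varphi$, $\xi$ and $\zeta$ at time $(s-1)H$. Given these variables, we draw the audits of the window independently, as follows.

For a path of allowed words $(\omega_t)$, define

$$C_{s,i}=\sum_{t\in\text{window }s}c_t([\omega_t]_i,[\omega_{t+1}]_i),\qquad Z_{s,i}=\frac12+\frac{C_{s,i}-C_{s,i+1}}{U_{s,i}}.$$

Factoring each difference of squares writes $C_{s,i}-C_{s,i+1}$ as a sum of $4H$ products of functions of single words $[\omega_t]_i$. In each product, one factor is $O(r)$ and the other is $O(\tau_{(s-1)H}\Lambda^{i+1}M^{\nu+1})$. After division by $U_{s,i}$, these bounds sum to

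$$O\big(Hr\Lambda^2M^{\nu+1}/\eta\big)=o(1).$$

Hence $Z_{s,i}\ge0$, and $Z_{s,i}$ is a convex combination of products $\prod_{t=(s-1)H}^{sH}g_t([\omega_t]_i)$ with $|g_t|\le1$. One of these products may be zero.

Choose one product according to its weight, and draw independent signs $\tilde\sigma_t(\cdot)$ with means $g_t(\cdot)$. Then $\mathbb E\prod_t\tilde\sigma_t([\omega_t]_i)=Z_{s,i}$ for every fixed path. Finally, set $\sigma^{s,i}_t=\epsilon_t\tilde\sigma_t$. The masks $\epsilon_t$ are independent uniform signs for $t<sH$, and $\epsilon_{sH}$ is their product.

Call $t<m$ a *lock time* if $t\bmod H\ge2$. Each lock time has a table of independent uniform signs, indexed by the addresses on levels $1,\dots,\lceil t/H\rceil$. A uniform key selects one entry of each table, and $\chi$ is their product.

**Step 5: The context.** Let $t$ be a step of window $s$, and let $\omega(z)$ be the word whose position is nearest to $z$. For $-\nu\le i\le s$, assign to counter $(i,s)$ the sign $\sigma^{s,i}_t([\omega(z)]_i)$. At a lock time, also assign to counter $(0,0)$ the table entry of $\omega(z)$.

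A counter with unit $U$ and assigned sign $\sigma$ has the *increment*

$$\frac{1-\sigma}2\,\tau_{t+1}U\Big(1-\frac{8\operatorname{dist}(z,\mathcal S_t)}{\tau_tMU}\Big)_+.$$

Positions with different signs are at least $\tau_tMU/4$ apart. The last factor therefore vanishes wherever $\sigma$ jumps, and the increment is $8/M$-Lipschitz.

Define $e_t(\Psi_t(\omega))=\Psi_t(\omega)-\tau_t\omega$, and extend $e_t$ to an $O(\eta)$-Lipschitz function of size $O(r)$. Let $\operatorname{clip}$ be the projection onto an interval $[-O(r),O(r)]$ that contains $\mathcal S_t$. For $t<m$, set

$$h_t(z)=Y_t(\varphi_t(z))+(\lambda_1-\rho)\operatorname{clip}(z)-\lambda_1e_t(z)+\sum\text{increments}.$$

Set $h_m(z)=Y_m(\varphi_m(z))$. For large $T$, these functions are bounded by $a+O(r)\le V_0$, and their Lipschitz constants are at most $\lambda_1-\rho+O(\eta)\le\kappa$. Each step $t<m$ has its own offset, so Lemma 2 applies with $p=m+2$.

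**Step 6: The cost of any passive controller.** Write $\omega_t=\omega(z_t)$. Once $z_t$ is fixed, give the controller

- all earlier $(\xi,\zeta)$ and the whole function $\varphi_t$;
- the value $Y_t(\varphi_t(z_t))$ and the signs assigned at $\omega_t$.

These data determine its reading. Each assigned audit sign carries a fresh mask. The assigned signs are therefore uniform, independent of one another, and independent of $\tilde\sigma$ and $(\xi,\zeta)$ within the window. Thus (6) applies.

Let $d_t=\min\{1,\operatorname{dist}(z_t,\mathcal S_t)\}$. By (7), $\varphi_t(z_t)\le p_t(\Psi_t(\omega_t))-\eta d_t$. Also, for $t<m$,

$$(z_{t+1}-\rho z_t-\psi_t(z_t))^2\ge c_t(\omega_t,\omega_{t+1})-O(r)(d_t+d_{t+1}).$$

If both distances are at most $1$, this follows from convexity of the square. Otherwise it follows from $c_t=O(r^2)$.

Since $r=o(\eta)$, the penalties $\eta d_t$ cover these errors. The squared term at step $m$ and the idle steps have nonnegative mean. A block therefore contributes at least

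$$\mathbb E\Big[\sum_{t<m}c_t(\omega_t,\omega_{t+1})-\sum\text{prizes at }(\omega_t)\Big]-(m+1)I(\gamma_0)\tag{8}$$

to $\mathbb EX$.

Fix an audit, and condition on all other randomness drawn up to the end of its window. The path through time $sH$ is then a function of this audit's assigned signs, which are independent of $\tilde\sigma$. Consequently,

$$\mathbb E\big[\sigma^{s,i}_{sH}([\omega_{sH}]_i)\mid\text{assigned signs}\big]=Z_{s,i}\prod_{t\in\text{window }s}\sigma^{s,i}_t([\omega_t]_i).$$

The expected prize is thus at most $U_{s,i}\mathbb EZ_{s,i}$. Equality holds if counter $(i,s)$ equals the number of negative assigned signs.

The sum over levels telescopes:

$$\sum_iU_{s,i}Z_{s,i}=\tfrac12\sum_iU_{s,i}+C_{s,-\nu}-C_{s,s+1}.$$

The term $C_{s,s+1}=\sum_tc_t(0,0)$ does not depend on the path. The term $C_{s,-\nu}$ differs from the window's cost $\sum_tc_t(\omega_t,\omega_{t+1})$ by

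$$O(Hr\tau_0\Lambda^{-\nu}M^{\nu+1})=o(U_*).$$

Hence (8) is at least

$$E_0-\mathbb E[\text{lock prize}]-o(U_*),\tag{9}$$

where the constant

$$E_0=\sum_s\Big(\mathbb EC_{s,s+1}-\tfrac12\sum_iU_{s,i}\Big)-(m+1)I(\gamma_0)$$

is the same for all controllers.

The controller reads one entry of each lock table. Window $s$ has $H-2$ such tables, each of size $N^s$. Averaged over keys, the probability in Lemma 3 is at most

$$TN^{-(H-2)\nu(\nu+1)/2}=T^{-1/\nu+o(1)}.$$

The lock prize has mean zero under $\mathbb P_0$, so its actual mean is $o(U_*)$. Every block therefore contributes at least $E_0-o(U_*)$.

**Step 7: The cost of the comparator.** Let $\mathbf a_t$ be the word that holds the key's addresses for the latest lock time up to $t$, with $\mathbf a_t=0$ before the first lock time. Give $\theta^\star$ the offset $\tau_{t+1}(\mathbf a_{t+1}-\mathbf a_t)$ at step $t$. The offset vector has norm $O(r\sqrt m)\le V_0$.

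Suppose first that $z_0=0$. If $z_t=\Psi_t(\omega_t)$, Step 5 gives

$$z_{t+1}=\tau_{t+1}\omega_{t+1}+\psi_t(z_t).$$

Here $\omega_{t+1}$ has the addresses $\mathbf a_{t+1}$, and each counter with a negative assigned sign has increased by one.

If $t$ is not a prize time, then $\psi_t(z_t)=0$. If $t<m$ is a prize time, only the counters of the new window change, so $\omega_{t+1}^-=\omega_t$. In both cases $z_{t+1}=\Psi_{t+1}(\omega_{t+1})$.

The trajectory thus stays on allowed positions, and its squared term at step $m$ is zero. Its idle actions are also zero. It attains equality in (8) and in every audit, and its lock prize is always $U_*$. The computation leading to (9) shows that its block contributes $E_0-U_*+o(U_*)$.

The actual trajectory need not start a block at $0$. By induction it has $|z_{m+1}|=O(r)$, so the idle steps give

$$|z_0|=O(r\rho^{6m})=O(r\tau_m)$$

in the next block. By contraction, this changes the block's contribution by $O(mr\tau_m)=o(U_*)$.

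There are $\Omega(T/m)$ blocks, and $U_*=m^{-1}\Lambda^{-\nu-5}$. Combining Steps 6 and 7,

$$\mathrm{Reg}=\Omega\big(Tm^{-2}\Lambda^{-\nu-5}\big)\ge T\exp\big(-(1+5/\nu+o(1))\Phi\big).$$

Since $5/\nu<c$, the theorem follows. ∎
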